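# Competing with the Chow–Liu Tree and All Planar Pairwise Models on Arbitrary Data in Subquadratic Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Chow–Liu algorithm fits a tree to $N$ variables by evaluating the mutual information of every pair. Known ways around this quadratic cost either restrict the data or have an exponent that tends to 2 as the accuracy improves. We show that neither drawback is necessary for learning a model. Given samples from an arbitrary distribution over an alphabet of size $k$, we compute a sparse Bayesian network whose expected log-likelihood is at least that of the best tree, minus $\epsilon$ per variable. The time is $N^{2\omega/3+\delta}\,\mathrm{poly}(k/\epsilon)$ for any fixed $\delta>0$, where $\omega$ is the matrix multiplication exponent and $2\omega/3\le 3/2$. For fixed $k$ and $\epsilon$, the same exponent suffices to compete with every pairwise Markov random field on a planar graph, with the graph unknown and the interactions unbounded. The output networks need not be trees or planar. For fixed $k$, we can return a tree at the price of a factor $O(\log(1/\epsilon))$ in Kullback–Leibler divergence.

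## 1 Introduction

Ferdosi et al. [2020] asked whether strongly dependent pairs among $N$ variables can be found without examining all pairs. A main motivation was the algorithm of Chow and Liu [1968], whose bottleneck is this step. For binary data, their hashing method finds the pairs with more than $\tau$ bits of mutual information in time about $N^{2-\tau}$.

Two obstacles separate that result from a fast replacement for Chow–Liu. The saving vanishes as $\tau\to0$, although weak edges can carry most of the likelihood. The running time is also analyzed in a model where a typical pair is independent, although even in a star-shaped tree every pair can be strongly dependent.

In this paper we overcome both obstacles. We predict each variable from a random set of *pivot* variables. For any data, the prediction error is then correlated with only a few variables, and those can be listed quickly. An unlisted variable is essentially no more informative than the pivots (Theorem 1).

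This gives three learning results. Each holds for every distribution, allows an additive error of $\epsilon$ per variable, and has exponent $2\omega/3+\delta$ in $N$.

- A sparse Bayesian network matches the best tree, with polynomial dependence on $k/\epsilon$ (Theorem 2).
- For fixed $k$, an actual tree comes within a factor $O(\log(1/\epsilon))$ of the best tree's divergence (Theorem 3).
- For fixed $k$ and $\epsilon$, a Bayesian network of bounded in-degree matches every pairwise model whose graph is planar or excludes a fixed minor (Theorem 4).

A smaller exponent valid for all constant $\epsilon$ would also improve the exponent of Karppa et al. [2018] for finding one planted correlated pair (Theorem 5).

## 2 Related Work

Meila [1999] accelerated Chow–Liu on sparse data. Bhattacharyya et al. [2021] and Daskalakis and Pan [2021] analyzed its sample complexity.

Valiant [2015] and Karppa et al. [2018] find large correlations with an exponent that does not depend on their strength, provided that few pairs are correlated. The latter reach exponent $2\omega/3$. For worst-case vectors, Alman et al. [2016] compute $(1+\epsilon)$-approximate nearest neighbors and spanning trees in time $N^{2-\tilde\Omega(\epsilon^{1/3})}$. Under the Strong Exponential Time Hypothesis, the exponent for approximate bichromatic closest pair must tend to 2 as $\epsilon\to0$ [Rubinstein, 2018]. Our algorithms avoid this barrier because they never need to identify the best partner of a variable.

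Beyond trees, maximum likelihood is NP-hard already at treewidth two [Srebro, 2003]. Johnson et al. [2016] gave a greedy heuristic for planar Ising models. Bresler [2015] and Klivans and Meka [2017] learn Ising models in about quadratic time, assuming that the data come from such a model with bounded interactions. Bhattacharyya et al. [2024] allow arbitrary data but require a known chordal skeleton. We know of no earlier algorithm that competes even with trees, on arbitrary data and at every constant accuracy, with one exponent below 2.

Several of our tools are borrowed:

- The predictors are built by boosting, as in Trevisan et al. [2009] and Hébert-Johnson et al. [2018]. Lemma 2 is a form of the loss argument of Gopalan et al. [2023]. Dhillon et al. [2011] used similarity search to speed up greedy fitting.
- The sampling argument follows Clarkson [1995]. That conditioning on random variables reduces average correlation is familiar from Raghavendra and Tan [2012].
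- Lemma 3 adapts Karppa et al. [2018], with hashing and decoding as in Pagh [2013].

The new parts are the reduction from arbitrary data to sparse correlation search, and the constructions that turn its output into models.

## 3 Definitions

**Definition 1 (Data)** Let $X=(X_1,\dots,X_N)$ have law $P$ on $[k]^N$, where $k\ge2$. Write $X_A=(X_i)_{i\in A}$. We observe $S$ independent samples, with empirical law $\hat P$. Entropy and mutual information are $H,I$ under $P$, and $\hat H,\hat I$ under $\hat P$. The sample average is $\hat{\mathbb E}$. Logarithms are natural.

**Definition 2 (Models)** A *Bayesian network* is a law $Q(x)=\prod_iQ_i(x_i\mid x_{\Pi_i})$ whose parent sets $\Pi_i$ form an acyclic graph. It is a *tree model* if every $|\Pi_i|\le1$. A *pairwise model* on a graph $G$ is a law
$$Q^*(x)\propto\prod_i\psi_i(x_i)\prod_{ij\in G}\psi_{ij}(x_i,x_j)$$
with arbitrary nonnegative potentials.

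Put $\lambda=2\omega/3$. The bound $\omega\le9/4$ [OpenAI, 2026, Pass, 2026] gives $\lambda\le3/2$, but our proofs do not depend on it. Arithmetic operations, including logarithms and square roots, have unit cost.

Throughout, $0<\epsilon<1/2$, and $\delta>0$ is a fixed small constant. Hidden constants and degrees of polynomials may depend on $\delta$. The constant in an exponent $O(\delta)$ is absolute, so it can be removed by rescaling $\delta$. "With high probability" (w.h.p.) means that the failure probability can be made any fixed inverse polynomial.

## 4 Problem Statement and Model

We assume nothing about $P$. Given a class $\mathcal C$ of models, we want a law $Q$ with
$$D_{KL}(P\|Q)\le\inf_{Q^*\in\mathcal C}D_{KL}(P\|Q^*)+\epsilon N. \tag{1}$$
Since $D_{KL}(P\|Q)=\mathbb E_P[-\log Q]-H(X)$, this compares expected log-likelihoods. We allow $Q\notin\mathcal C$, but $Q$ must be easy to sample and evaluate. A fixed data table is covered by taking $P$ to be its empirical law.

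Let $\mathrm{OPT}$ be the infimum in (1) over tree models. Fix an optimal spanning tree with root $o$ and parent map $\mathrm{pa}$. By Chow and Liu [1968],
$$\begin{aligned}\mathrm{OPT}&=H(X_o)+\sum_{i\ne o}H(X_i\mid X_{\mathrm{pa}(i)})-H(X)\\&=\sum_iH(X_i)-H(X)-\sum_{i\ne o}I(X_i;X_{\mathrm{pa}(i)}).\end{aligned}\tag{2}$$

## 5 Structure of the Predictors

Fix an accuracy $0<\rho\le1/4$ and an integer $\kappa\ge2$. Set
$$\beta=\log(\kappa/\rho),\quad C=1+1/\delta,\quad\rho_1=\rho^C,\quad\rho_0=\rho_1^C,\quad T=\lceil\kappa/\rho_0^2\rceil .$$

A *feature* is a function $\phi:[k]^N\to[0,1]$ whose values on the samples are known. A *task* $(B,A)$ consists of two disjoint sets of variables with $k^{|A|+|B|}\le\kappa$. It asks for a prediction of $X_B$ when $X_A$ is available. Its *own features* are the indicators of the values of $X_A$.

Let $d=k^{|B|}$. Let $\Delta$ be the set of probability vectors on $[k]^B$ with all entries at least $\rho/d$. A *predictor* is a map $q:[k]^N\to\Delta$. With $e_a$ denoting a unit vector, define its residual $r$, its empirical loss and its correlations by
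$$y=(1-\rho)e_{X_B}+\tfrac{\rho}{d}\mathbf 1\in\Delta,\qquad r=y-q,$$
$$\hat\ell(q)=\hat{\mathbb E}[-\log q_{X_B}(X)],\qquad\mathrm{cor}(q,\phi)=\max_a|\hat{\mathbb E}[r_a\phi]| .$$
The loss under $P$ is $\ell(q)$. We call $q$ *calibrated* if $|\hat{\mathbb E}\langle r,\log q\rangle|\le\rho_0\beta$.

Every predictor starts as the uniform vector. An *update* replaces $q$ by the pointwise Euclidean projection of $q+(\rho_0/\kappa)h$ onto $\Delta$, where
$$h=\pm\phi\,e_a\qquad\text{or}\qquad h=\pm(\log q)/\beta .$$
The update is *useful* if $\hat{\mathbb E}\langle r,h\rangle>\rho_0$. A useful update exists whenever $q$ is not calibrated or some feature has correlation above $\rho_0$. A predictor is stored as its sequence of updates.

**Lemma 1** *A task admits at most $T$ successive useful updates.*

**Lemma 2** *Let $q$ be calibrated.*

*(a) We have $|\hat\ell(q)-\hat{\mathbb E}H(q)|\le2\rho\beta$.*

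*(b) Suppose that $B=\{i\}$ and $\mathrm{cor}(q,1[X_j=b])\le\rho$ for all $b$. Then every map $w:[k]\to\Delta$ satisfies*
$$\big|\hat\ell(w(X_j))-\hat\ell(q)-\hat{\mathbb E}D_{KL}(q\,\|\,w(X_j))\big|\le2k^2\rho\beta .$$

Both lemmas are proved in Appendix A. Part (b) says that a variable uncorrelated with the residual cannot predict much better than $q$ does.

## 6 Searching for Dependent Pairs Using Pivots

Algorithm 1 fits all tasks to three nested random sets of features. A good fit to one set leaves few large correlations in the next, which makes the next search cheap.

**Algorithm 1: Fitting to Pivots and Listing the Remaining Dependencies**

**Input:** $n$ features, at most $n$ tasks, and a rate $\pi\in[n^{-1/3},1]$.
**Output:** a predictor and a list of features for each task.

Give each feature an independent uniform number in $[0,1]$. Let $F_0\subseteq F_1\subseteq F_2$ contain the features whose numbers are at most $n^{-2/3}$, $n^{-1/3}$ and $\pi$. Members of $F_2$ are the *pivot features*. Repeat the following round until all tasks are finished.

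1. For each unfinished task, make useful updates until its predictor is calibrated and has correlation at most $\rho_0$ with its own features and with $F_0$. Use only these features.
2. For all unfinished tasks together, list the features of $F_1$ with correlation above $\rho_1$. A task with a nonempty list makes one useful update with a listed feature and skips step 3.
3. For the other unfinished tasks together, list all features with correlation above $\rho$. A task whose list meets $F_2$ makes one useful update with a listed feature of $F_2$. Any other task returns its predictor and list, and is finished.

## 7 Complexity Analysis of Algorithm 1

Steps 2 and 3 use the following lemma. It needs a sparsity bound on the rows only.

**Lemma 3** *Let $u_1,\dots,u_{n'},v_1,\dots,v_n\in[-1,1]^S$ with $n'\le n^{O(1)}$, and put $c_{ij}=\langle u_i,v_j\rangle/S$. Let $0<\rho\le1/4$, let $\Gamma\ge1$, and let $g\le n^{1/3}$ be a positive integer. Suppose that each $i$ has at most $\Gamma n/g^2$ indices $j$ with $|c_{ij}|>\rho^C$. Then the pairs with $|c_{ij}|>\rho$ can be listed w.h.p. in time*
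$$(n+n')\,n^{1+O(\delta)}g^{2\omega-6}\,\mathrm{poly}(\Gamma,S,1/\rho).$$

**Lemma 4** *For any samples, tasks and features, Algorithm 1 w.h.p. runs in time $n^{\lambda+O(\delta)}\mathrm{poly}(\kappa,S,1/\rho)$, has $|F_2|\le2\pi n$, and gives each task:*

1. *a calibrated predictor, built by at most $T$ updates from own features and pivot features, whose correlation with each own feature is at most $\rho$;*
2. *the list of all features whose correlation with this predictor exceeds $\rho$. This list has length $O(T\log(n\kappa)/\pi)$.*

The proofs are in Appendices B and C.

## 8 Theoretical Guarantees

We first show that every large mutual information of a non-pivot variable is either listed or matched by a few pivots.

**Theorem 1** *For every $P$, using $\mathrm{poly}(k/\epsilon)\log N$ samples and time $N^{\lambda+\delta}\mathrm{poly}(k/\epsilon)$, one can compute w.h.p. a set $Z$ of at most $\epsilon N$ pivots and, for each $i\notin Z$:*

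- *a set $W_i\subseteq Z$ of size at most $\mathrm{poly}(k/\epsilon)$, and*
- *a list $L_i\subseteq[N]$ of size at most $\mathrm{poly}(k/\epsilon)\log N$,*

*such that*
$$I(X_i;X_j)\le I(X_i;X_{W_i})+\epsilon\qquad\text{for all }j\notin L_i .$$

**Remark 1** Each variable is a pivot with probability at most $1/4$. Suppose that a pair has information above $\epsilon$ and is independent of the other variables. It is then listed whenever neither member is a pivot, so $O(\log N)$ runs find all such pairs. In this planted setting, Theorem 1 solves the search problem of Ferdosi et al. [2020].

The lists and predictors together can replace the full table of mutual informations.

**Theorem 2** *For every $P$, using $\mathrm{poly}(k/\epsilon)\log N$ samples and time $N^{\lambda+\delta}\mathrm{poly}(k/\epsilon)$, one can compute w.h.p. a Bayesian network $Q$ with*
$$D_{KL}(P\|Q)\le\mathrm{OPT}+\epsilon N .$$
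*Pivots have no parents. Every other variable has at most one parent, or has at most $\mathrm{poly}(k/\epsilon)$ parents that are all pivots. Sampling from $Q$ and evaluating it take time $N\,\mathrm{poly}(k/\epsilon)$.*

**Theorem 3** *For every $P$, using $\mathrm{poly}(k/\epsilon)\log N$ samples and time $N^{\lambda+\delta}(k/\epsilon)^{O(k^2)}$, one can compute w.h.p. a tree model $Q$ with*
$$D_{KL}(P\|Q)\le O(\log(k/\epsilon))\cdot\mathrm{OPT}+\epsilon N .$$

Theorems 1 and 2 are proved in Appendix D, and Theorem 3 in Appendix E.

We next turn to models with cycles, for which no formula like (2) is available.

**Theorem 4** *Fix $k$, $\epsilon$ and an integer $h$. For every $P$, using $O(\log N)$ samples and time $O(N^{\lambda+\delta})$, one can compute a Bayesian network $Q$ of in-degree $O(1)$ such that w.h.p.*
$$D_{KL}(P\|Q)\le D_{KL}(P\|Q^*)+\epsilon N$$
*simultaneously for all pairwise models $Q^*$ whose graph has no $K_h$ minor. The hidden constants depend only on $k,\epsilon,h,\delta$.*

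Taking $h=5$ covers all planar graphs. There is no restriction on the degrees or the potentials of $Q^*$.

Algorithm 2 achieves this by growing overlapping clusters of variables. The constants $m,\rho,\xi$ are chosen in Appendix F, which contains the proof, and $\kappa=k^m$. For a predictor $q$, write $q[j,b]$ for the probability that it assigns to $X_j=b$.

**Algorithm 2: Constructing the Network**

Let $\mathcal K_1$ be the family of singletons. For each generation $t=1,\dots,m^2$:

1. Give each cluster $K\in\mathcal K_t$ the tasks $(K\setminus A,A)$ for all $A\subseteq K$.
2. Give $K$ a labeled copy of each feature $1[X_j=b]$ with $j\in K$. Also give it the features $q[j,b]$ of every predictor $q$ computed for a task of $K$ in an earlier generation.
3. Add zero features until the number $n$ of features is at least the number of tasks. Run Algorithm 1 with $\pi=N/(n\log N)$.
4. Start with $\mathcal K_{t+1}=\mathcal K_t$. Add $K\cup K'$ whenever a task of $K$ lists a feature of $K'$ and $|K\cup K'|\le m$.

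Let $Z$ be the set of variables read by the pivot features of all generations. Let $W(q)\subseteq Z$ be the set read by the pivot features that $q$ uses. Fix an order $\prec$ on the variables with $Z$ first.

Variables in $Z$ get no parents and the uniform law. For $i\notin Z$, consider the sets
$$\Pi=W(q)\cup\{j\in K:j\prec i\},$$
where $q$ is any predictor returned for a task of a cluster $K\ni i$. Let $\Pi_i$ minimize $\hat H(X_i\mid X_\Pi)$ among them. Give $X_i$ the conditional law $(1-\xi)\hat P(\cdot\mid x_{\Pi_i})+\xi/k$, using the uniform law for unseen parent values.

Finally, we compare the exponent with that of the *light bulb problem*. There one is given $n$ independent uniform strings in $\{0,1\}^S$, except that one random pair agrees in each coordinate independently with probability $(1+\sigma)/2$. Let $I_\sigma$ be the mutual information of two such correlated bits.

**Theorem 5** *Let $n\ge4$ be even and $N=3n/2$. Suppose that an algorithm, given $S$ samples of any binary tree model $P$ on $N$ variables, runs in time $t$ and outputs a Bayesian network with an explicit graph. Suppose that $D_{KL}(P\|Q)\le I_\sigma N/6$ holds for its output $Q$ with probability at least $2/3$. Then in time $O(t+NS)$ one can produce at most $t$ pairs that include the planted pair of a light bulb instance with probability at least $1/18$.*

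The proof is in Appendix G.

## 9 Conclusion

At any constant accuracy per variable, the likelihood of the Chow–Liu tree, and even of the best planar pairwise model, can be reached on arbitrary data over a fixed alphabet in time $N^{3/2+\delta}$.

The results are asymptotic, and we report no experiments. The polynomials in Theorems 1–3 have large degree, and the constants in Theorem 4 are very large. We do not claim fast marginal inference for the networks of Theorems 2 and 4. It remains open whether an actual tree with divergence $\mathrm{OPT}+\epsilon N$ can be found with one exponent below 2 for all $\epsilon$.

## A Proofs of Lemmas 1 and 2

**Lemma 1.** Every update direction has entries in $[-1,1]$, so $\|h\|^2\le\kappa$. Projection onto the convex set $\Delta$ does not increase the distance to $y\in\Delta$. A useful update therefore decreases $\hat{\mathbb E}\|r\|^2$ by at least
$$2(\rho_0/\kappa)\rho_0-(\rho_0/\kappa)^2\kappa=\rho_0^2/\kappa .$$
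Initially $\|r\|^2\le1$. ∎

**Lemma 2.** For any predictor $f$, the entries of $-\log f$ lie in $[0,\beta]$. Also $y-e_{X_B}=\rho(\mathbf 1/d-e_{X_B})$ and $y=q+r$. Hence
$$\big|\hat\ell(f)+\hat{\mathbb E}\langle q,\log f\rangle+\hat{\mathbb E}\langle r,\log f\rangle\big|\le\rho\beta. \tag{3}$$
Taking $f=q$ and using calibration gives (a).

For $f=w(X_j)$ we have
$$|\hat{\mathbb E}\langle r,\log f\rangle|\le\sum_{a,b}|\log w_a(b)|\cdot\big|\hat{\mathbb E}[r_a1[X_j=b]]\big|\le k^2\rho\beta .$$
Subtracting the estimate for $q$ from the estimate for $f$ gives (b), with error $(k^2+3)\rho\beta\le2k^2\rho\beta$. ∎

## B Proof of Lemma 3

By padding with zero rows and splitting the rows into batches, we may assume $n'=n$. We may also assume that $n$ is large. In costs and matrix dimensions we omit factors $n^{O(\delta)}\mathrm{poly}(\Gamma,S,1/\rho)$. Call $(i,j)$ *heavy* if $|c_{ij}|>\rho^C$. There are at most $\Gamma n^2/g^2$ heavy entries.

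**Crowded columns.** Compute $\lceil g\log^2n\rceil$ random rows of $(c_{ij})$. Call a column *crowded* if at least a $1/(2g)$ fraction of its sampled entries are heavy. By Chernoff bounds, w.h.p. every uncrowded column has at most $n/g$ heavy entries, and every crowded column has at least $n/(4g)$. So at most $4\Gamma n/g$ columns are crowded.

**Blocks.** We use independent random partitions into groups whose sizes differ by at most one. With $b$ groups, two given items share a group with probability at most $1/b$. A *block* is a row group times a column group. Let $E$ be the bound on block size given below.

- *Uncrowded columns.* Split the rows, and separately these columns, into $b=\lceil8\Gamma n/g\rceil$ groups. A block has at most $E=g^2$ entries. For a fixed heavy entry, the expected number of other heavy entries in its block is at most
$$\frac{\Gamma n}{g^2b}+\frac{n}{gb}+\frac{\Gamma n^2}{g^2b^2}<\frac12 .$$
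- *Crowded columns.* Keep the rows as singletons and split these columns into $\lceil4\Gamma n/g^2\rceil$ groups. A block has at most $E=g$ entries, and the corresponding expectation is at most $1/4$.

In both cases a fixed heavy entry is the only one in its block with probability at least $1/2$.

**Amplification.** Let $p=\lceil\delta\log n/\log(1/\rho)\rceil$ and $\alpha=\rho^p$. Then $\rho n^{-\delta}\le\alpha\le n^{-\delta}$. A non-heavy entry has $|c_{ij}|^p\le\alpha^C\le\alpha/n$.

Draw $M=\lceil\sqrt E\,\alpha^{-2}\log^4n\rceil$ independent uniform tuples from $[S]^p$. Let $\tilde u_i\in[-1,1]^M$ record the product of the entries of $u_i$ over each tuple, and define $\tilde v_j$ likewise. Put $\tilde c_{ij}=\langle\tilde u_i,\tilde v_j\rangle/M$. By Hoeffding's inequality, w.h.p. all entries satisfy
$$|\tilde c_{ij}-c_{ij}^p|\le\alpha E^{-1/4}/\log n .$$
Thus $\tilde c_{ij}^{\,2}\ge\alpha^2/2$ when $|c_{ij}|>\rho$. For non-heavy entries, $\tilde c_{ij}^{\,4}\le16\alpha^4/(E\log^4n)$.

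**Decoding.** Draw independent uniform signs $z_i,z'_j$. For a rectangle $I\times J$ inside a block, let
$$\Sigma(I,J)=\sum_{i\in I,\,j\in J}z_iz'_j\tilde c_{ij}^{\,2}=\frac1{M^2}\Big\langle\sum_{i\in I}z_i\tilde u_i\tilde u_i^\top,\ \sum_{j\in J}z'_j\tilde v_j\tilde v_j^\top\Big\rangle. \tag{4}$$
The contribution of the non-heavy entries has second moment at most $16\alpha^4/\log^4n$.

Suppose that $(i,j)$ is the only heavy entry of its block and $|c_{ij}|>\rho$. By Chebyshev's inequality, the test $|\Sigma(I,J)|>\alpha^2/4$ decides whether $(i,j)\in I\times J$, with error probability $O(\log^{-4}n)$.

For each bit position of the row index, apply the test to the part of the block where that bit is 1. Do the same for the column index. These $O(\log n)$ tests recover $(i,j)$ with probability $1-o(1)$. Each block gives one candidate, which we check directly. Repeating the partition and decoding $O(\log n)$ times finds every required pair w.h.p.

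**Cost.** Sampling rows and forming the vectors $\tilde u_i,\tilde v_j$ costs $ng$. Checking candidates costs $n^2/g^2$.

For uncrowded columns, each sum of outer products in (4) is a product of two matrices of side about $g$. Together they cost $(n/g)g^\omega$. One test for all blocks is then a matrix product of dimensions $(n/g)\times g^2\times(n/g)$. Since $g^3\le n$, it can be cut into square products of side $g^2$, at total cost $n^2g^{2\omega-6}$.

For crowded columns, the sums cost $ng$ when computed directly. One test is a product of dimensions $n\times g\times(n/g^2)$, which costs $n^2g^{\omega-4}$.

Since $\omega\ge2$ and $g^3\le n$, each of these costs is at most $n^2g^{2\omega-6}$. ∎

## C Proof of Lemma 4

For one task, at most $(2\kappa(n+\kappa)+3)^T$ predictors can be reached by at most $T$ updates, useful or not, with any of the available features. This family does not depend on $F_0,F_1,F_2$.

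Let $\Gamma=cT\log(n\kappa)$ for a large constant $c$. We claim that w.h.p. every reachable predictor of every task satisfies the following.

- (i) If no feature of $F_0$ has correlation above $\rho_0$, then at most $\Gamma n^{1/3}$ features of $F_1$ do.
- (ii) If no feature of $F_1$ has correlation above $\rho_1$, then at most $\Gamma n^{1/3}$ features do.
- (iii) If no feature of $F_2$ has correlation above $\rho$, then at most $\Gamma/\pi$ features do.

Indeed, independent sampling at rate $p$ misses a fixed set of more than $\Gamma/p$ features with probability at most $e^{-\Gamma}$. For (i), condition on $F_1$, from which $F_0$ is sampled at rate $n^{-1/3}$. A union bound proves the claim. By Chernoff bounds, the three sets also have sizes within a factor 2 of their means.

In each round, every unfinished task either finishes or makes a useful update. By Lemma 1 there are at most $T+1$ rounds. If $n$ is bounded or $\kappa/\rho>n$, direct computation meets the time bound, so assume otherwise. Up to the stated factors, the steps have the following costs.

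- Step 1 is a direct scan and costs $n|F_0|=O(n^{4/3})$.
- In step 2, the rows are the residual coordinates $r_a$, and the columns are the features of $F_1$. By (i), Lemma 3 applies with threshold $\rho_1$, with $g=\lfloor n^{1/6}\rfloor$, and with $2\Gamma$ in place of $\Gamma$. The cost is $n^{(2+\omega)/3}$.
- In step 3, by (ii), Lemma 3 applies with threshold $\rho$ and $g=\lfloor n^{1/3}\rfloor$. The cost is $n^{2\omega/3}$.

All three exponents are at most $\lambda$. The properties of the predictors follow from the stopping rule, and (iii) bounds the lists. ∎

## D Proofs of Theorems 1 and 2

Take $\kappa=k$ and $\rho=(\epsilon/k)^c$ for a large absolute constant $c$. Put $\gamma=k^2\rho\beta$. Then $\beta=O(\log(k/\epsilon))$, and $\beta\gamma$ is as small a constant multiple of $\epsilon$ as we wish.

**Estimates.** Let $\mathcal W$ be the set of maps $w(b)=(1-\rho)p_b+\rho\mathbf 1/k$, where each $p_b$ is a probability vector whose entries are multiples of $1/\lceil k/\rho\rceil$. Then $|\mathcal W|=(k/\rho)^{O(k^2)}$.

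Any conditional law can be rounded to some $w\in\mathcal W$ that is entrywise at least $1-\rho$ times that law. Together with Gibbs' inequality, this gives, for the target $X_i$,
$$H(X_i\mid X_j)\le\min_{w\in\mathcal W}\ell(w(X_j))\le H(X_i\mid X_j)+2\rho. \tag{5}$$
The same holds under $\hat P$, and for unconditional entropies with constant maps. Let $w_{ij}\in\mathcal W$ be the rounding of the empirical conditional law.

We use the tasks $(\{i\},\varnothing)$ and the $n=Nk$ features $1[X_j=b]$. These features do not depend on the samples, so neither do the reachable predictors. Their losses lie in $[0,\beta]$. By Hoeffding's inequality and the count in Appendix C, $S=\mathrm{poly}(k/\epsilon)\log N$ samples ensure w.h.p. that $|\ell-\hat\ell|\le\rho$ for all reachable predictors and all $w(X_j)$ with $w\in\mathcal W$. It follows that
$$\hat I(X_i;X_j)=I(X_i;X_j)\pm O(\gamma),\qquad\ell(w_{ij}(X_j))=H(X_i\mid X_j)\pm O(\gamma). \tag{6}$$

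If $\rho<n^{-1/3}$, then $N\le\mathrm{poly}(k/\epsilon)$. In that case $Z=\varnothing$ and $L_i=[N]$ prove Theorem 1. The ordinary Chow–Liu algorithm with (6) proves Theorems 2 and 3.

Otherwise run Algorithm 1 with $\pi=\rho$. Let $Z$ be the set of variables that have a pivot feature. Each variable lies in $Z$ with probability at most $k\rho$. Lemma 4 gives $|Z|\le2k\rho N$, so
$$(|Z|+1)\log k=O(\gamma N). \tag{7}$$
For $i\notin Z$, let $q_i$ be its predictor and $W_i\subseteq Z$ the variables that $q_i$ reads. Let $L_i$ be the variables that have a feature on its list. Define
$$D_i(j,w)=\hat{\mathbb E}D_{KL}(q_i\,\|\,w(X_j)),\qquad D_i(j)=\min_{w\in\mathcal W}D_i(j,w)\ge0 .$$
Minimizing over $w$ in Lemma 2(b) and using (5) gives
$$H(X_i\mid X_j)=\ell(q_i)+D_i(j)\pm O(\gamma)\qquad(i\notin Z,\ j\notin L_i). \tag{8}$$

**Theorem 1.** Gibbs' inequality gives $\ell(q_i)\ge H(X_i\mid X_{W_i})$, so (8) implies the information bound. Lemma 4 gives the sizes and the time. ∎

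**Theorem 2.** Build a directed multigraph on $\{0\}\cup[N]$. Each arc into $i$ carries a conditional law for $X_i$, and its cost is the empirical loss of that law. The arcs are:

- $0\to i$ with the uniform law, for every $i$;
- $0\to i$ with $q_i$, for $i\notin Z$;
- $j\to i$ with $w_{ij}$, for $i\notin Z$ and $j\in L_i\setminus\{i\}$.

Compute a minimum-cost spanning arborescence rooted at 0. This takes time nearly linear in the number of arcs [Gabow et al., 1986]. Every such arborescence defines a Bayesian network: order the pivots first and the other variables by depth. The cost of the arborescence is within $O(\gamma N)$ of the network's expected negative log-likelihood under $P$. Let $Q$ be the network found.

For comparison, define a network $Q'$ as follows. The pivots and the root $o$ use the uniform law. Any other $i$ uses the arc from $\mathrm{pa}(i)$ if $\mathrm{pa}(i)\in L_i$, and uses $q_i$ otherwise. These arcs form an arborescence. Let $\mathcal E$ be the set of variables that use $q_i$. By (2) and (6)–(8),
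$$0\le D_{KL}(P\|Q')\le\mathrm{OPT}-\sum_{i\in\mathcal E}D_i(\mathrm{pa}(i))+O(\gamma N). \tag{9}$$
Since $Q$ costs no more than $Q'$, we get $D_{KL}(P\|Q)\le\mathrm{OPT}+O(\gamma N)$. Each $q_i$ is evaluated by replaying at most $T$ updates. ∎

## E Proof of Theorem 3

Keep the notation of Appendix D. Put $d_i=D_i(\mathrm{pa}(i))$ for $i\in\mathcal E$, and $d_i=0$ otherwise. By (9),
$$\sum_id_i\le\mathrm{OPT}+O(\gamma N). \tag{10}$$
So when OPT is small, an unlisted parent is typically close to $q_i$. A coarse nearest neighbor search can then find a substitute.

**Embedding.** Represent a predictor by the vector in $\mathbb R^{Sk}$ of the square roots of its entries on the samples, divided by $\sqrt S$. We use the standard inequalities
$$(\sqrt t-1)^2\le t\log t-t+1\le(2+\max\{0,\log t\})(\sqrt t-1)^2\qquad(t>0),$$
which can be checked by differentiating in $\sqrt t$. Ratios of entries in $\Delta$ are at most $e^\beta$. Hence $D_i(j,w)$ lies between the squared distance from $q_i$ to $w(X_j)$ and $2+\beta$ times that squared distance.

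For $n$ points and at most $n$ queries in $\mathbb R^d$, Euclidean 2-approximate nearest neighbors can be found w.h.p. in time $n^{5/4+o(1)}\mathrm{poly}(d)$ [Andoni and Indyk, 2006, Har-Peled et al., 2012]. Note that $5/4<\lambda$.

**Finding edges between parts.** Set $v_i=0$ for $i\in Z\cup\{o\}$. For other $i$, with $c'$ a sufficiently large absolute constant, set
$$v_i=I(X_i;X_{\mathrm{pa}(i)})-4(2+\beta)d_i-c'\gamma .$$
Given a partition of $[N]$, we produce candidate edges with the following property w.h.p.:

> If $i\notin Z\cup\{o\}$ and $\mathrm{pa}(i)$ is outside the part of $i$, then some candidate $ij$ leaves that part and has $\hat I(X_i;X_j)\ge v_i$.

The edges $ij$ with $j\in L_i$ handle $i\notin\mathcal E$, by (6). For $i\in\mathcal E$, let $\Lambda\ge1$ bound all list sizes. Repeat the following trial $O(\Lambda\log N)$ times.

1. Mark each part independently with probability $1/2$.
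2. Keep each variable of a marked part independently with probability $1/(2\Lambda)$.
3. Query every $q_i$ against the points $w(X_j)$ with $j$ kept and $w\in\mathcal W$. Each answer with $j\ne i$ gives a candidate $ij$.

With probability at least $1/(16\Lambda)$, the part of $i$ is unmarked, $\mathrm{pa}(i)$ is kept, and no member of $L_i$ is kept. The answer $j$ then lies in another part, is not in $L_i$, and has $D_i(j)\le4(2+\beta)d_i$. Applying (8) to $j$ and to $\mathrm{pa}(i)$, and then (6), proves the property.

**Building the tree.** For each threshold $\theta\in\{\gamma,2\gamma,\dots\}$ up to $\log k$, run the following Borůvka-type process. Start with singleton parts. In each of $\lfloor\log_2N\rfloor+1$ rounds, generate candidates and merge parts along all candidates with $\hat I\ge\theta$.

Call a part *high* if all its members have $v_i\ge\theta$. A high part contains no pivot and does not contain $o$. A member closest to $o$ therefore has its parent outside the part, and so the part merges with another. Thus every high part after a round contains at least two earlier high parts. The number of high parts halves in each round, and none remains at the end.

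Consequently, the candidates with $\hat I\ge\theta$ leave at most $|\{i:v_i<\theta\}|$ connected components. Take a maximum spanning forest of all candidates under the weights $\hat I$. For every threshold $\theta$, it has at least $|\{i:v_i\ge\theta\}|$ edges of weight at least $\theta$. Summing over thresholds shows that its weight is at least $\sum_i(v_i-\gamma)$.

Extend the forest to a spanning tree, root it, and use the rounded empirical laws as parameters. By (2), (6), (7) and (10), the resulting model satisfies
$$D_{KL}(P\|Q)\le\mathrm{OPT}+4(2+\beta)\sum_id_i+O(\gamma N)\le O(\beta)\,\mathrm{OPT}+O(\beta\gamma N).$$
There are $\mathrm{poly}(k/\epsilon,\log N)$ searches, each on at most $N|\mathcal W|$ points. This gives the time bound. ∎

## F Proof of Theorem 4

We may assume that $N$ exceeds a constant. Otherwise a smoothed empirical law, written as a network on a complete acyclic graph, suffices.

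### F.1 Constants and running time

Set $\xi=\epsilon/(4\log k+8)$. There is a constant $m=m(h,\xi)$ such that every $K_h$-minor-free graph on $[N]$ has a family of nonempty vertex sets, called *regions*, with these properties:

- every region has at most $m$ vertices;
- every vertex and every edge lies inside some region;
- the sizes of the regions sum to at most $(1+\xi)N$.

This is the division of Frederickson [1987], obtained by applying the $O_h(\sqrt N)$ separator theorem of Alon et al. [1990] recursively. The algorithm uses only the number $m$.

Let $\partial R$ be the set of vertices of a region $R$ that also lie in another region. There are at most $2N$ regions. A vertex in $s\ge2$ regions contributes $s\le2(s-1)$ to $\sum_R|\partial R|$, so
$$\sum_R|\partial R|\le2\xi N. \tag{11}$$

For $A\subseteq R$, let $H^*(R,A)$ be the largest entropy of a law on $[k]^R$ that has the same marginals as $P$ on $A$ and on every set of at most two variables. There is a constant $\zeta=\zeta(k,m,\xi)>0$ with the following property. If $|R|\le m$ and a law $\nu$ matches these marginals entrywise within $\zeta$, then
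$$H(\nu)\le H^*(R,A)+\xi. \tag{12}$$

To see this, use Hoffman's theorem [1952]: the distance from a point to a nonempty polyhedron is at most its largest constraint violation times a constant that depends only on the constraint matrix. Our polyhedron contains the marginal of $P$ on $R$. Only finitely many constraint matrices occur, and none depends on $P$. Uniform continuity of entropy now gives (12).

Choose the constant $\rho$ so that $4\kappa\rho\le\zeta/2$ and $2m\rho\beta\le\xi$.

Each cluster has $O(1)$ tasks and features. By Lemma 4,
$$|\mathcal K_{t+1}|=O\big(|\mathcal K_t|^2\log^2N/N\big).$$
There are only $m^2$ generations, so by induction each has $n\le N\,\mathrm{polylog}\,N$. In particular $\pi\ge n^{-1/3}$, as Lemma 4 requires.

A predictor reads only $X_A$ and at most $T$ pivot features. By induction on the generation, every feature and predictor reads $O(1)$ variables. Hence $|Z|=O(N/\log N)$, and all candidate parent sets have size at most a constant $D\ge m$ that does not depend on $S$.

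Take $S=O(\log N)$ large enough that w.h.p. every marginal of $\hat P$ on at most $D+1$ variables is within $\min\{\zeta/2,\ \xi/\log(k/\xi)\}$ of the marginal of $P$ in $\ell_1$ distance. By Lemma 4, the total time is $N^{\lambda+O(\delta)}$.

We condition on this event and on the success of all runs of Algorithm 1. None of these events refers to $Q^*$.

### F.2 A lower bound on the loss of a pairwise model

Fix $Q^*$ and a division of its graph. We may assume $D_{KL}(P\|Q^*)<\infty$.

Let $U=\bigcup_R\partial R$ and $R^\circ=R\setminus\partial R$. Let $f_R$ be the product of the potentials that involve a vertex of $R^\circ$. It depends only on $x_R$. Let $z_R(x_{\partial R})$ be its sum over $x_{R^\circ}$. On the support of $Q^*$,
$$Q^*(x)=Q^*(x_U)\prod_R\frac{f_R(x_R)}{z_R(x_{\partial R})}.$$

The function $-\log(f_R/z_R)$ is a sum of terms that are finite $P$-almost surely. Each term depends on at most two variables or only on $x_{\partial R}$. So the function has the same expectation under $P$ as under the law $\mu$ that attains $H^*(R,\partial R)$.

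Since $f_R/z_R$ is a conditional law, Gibbs' inequality bounds this expectation below by
$$H_\mu(X_{R^\circ}\mid X_{\partial R})\ge H^*(R,\partial R)-|\partial R|\log k .$$
Using $Q^*(x_U)\le1$ and (11), we obtain
$$\mathbb E_P[-\log Q^*]\ge\sum_RH^*(R,\partial R)-2\xi N\log k. \tag{13}$$

### F.3 The network is good on every small set

**Claim.** For all $A\subseteq R\subseteq[N]$ with $|R|\le m$,
$$\sum_{i\in R\setminus Z}\hat H(X_i\mid X_{\Pi_i})\le H^*(R,A)+|A|\log k+2\xi. \tag{14}$$

We prove this by building a law that nearly meets the constraints defining $H^*(R,A)$, and whose entropy is nearly at least the left side.

*A stable partition.* We follow a partition of $R$ into members of $\mathcal K_t$, starting with singletons. Suppose that in generation $t$ a task of one part lists a feature of a different part. Then merge one such pair of parts. Their union belongs to $\mathcal K_{t+1}$.

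There are at most $m-1$ merges in $m^2$ generations, so some $m$ consecutive generations have no merge. Let $K_1,\dots,K_s$ be the partition during these generations, where $s\le m$.

Put $A_a=K_a\cap A$ and $B_a=K_a\setminus A$. Let $q^a$ be the predictor for the task $(B_a,A_a)$ from the $a$-th of these generations. By Lemma 4 and the absence of merges, $q^a$ has correlation at most $\rho$ with:

- the indicators of the values of $X_{A_a}$;
- the features $1[X_j=v]$ for $j\in R\setminus K_a$;
- the features $q^b[j,v]$ for $b<a$ and $j\in B_b$.

The vectors $y$ and $e_{X_{B_a}}$ differ entrywise by at most $\rho$. So for each such feature $\phi$ and each value $x$ of $X_{B_a}$,
$$\big|\hat{\mathbb E}\big[(1[X_{B_a}=x]-q^a_x)\,\phi\big]\big|\le2\rho. \tag{15}$$

*The law.* Draw $X$ from $\hat P$ and put $\tilde X_A=X_A$. Given $X$, draw the blocks $\tilde X_{B_a}\sim q^a(X)$ independently. Let $\nu$ be the law of $\tilde X_R$. We compare its marginals with those of $\hat P$.

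- On $A$ they agree exactly.
- On any subset of one part, they agree entrywise within $2\kappa\rho$. This follows by summing (15) over at most $\kappa$ values, with own features.
- For $i\in B_a$ and $j\in A\setminus K_a$, they agree within $2\kappa\rho$, by (15) with $\phi=1[X_j=v]$.
- For $i\in B_a$ and $j\in B_b$ with $b<a$, apply (15) first to $q^a$ and then to $q^b$:
$$\begin{aligned}\nu(\tilde X_i=u,\tilde X_j=v)&=\hat{\mathbb E}\big[q^a[i,u]\,q^b[j,v]\big]\\&=\hat{\mathbb E}\big[1[X_i=u]\,q^b[j,v]\big]\pm2\kappa\rho\\&=\hat P(X_i=u,X_j=v)\pm4\kappa\rho .\end{aligned}$$

These cases cover all the constrained marginals. Each is therefore within $\zeta$ of the marginal of $P$, and (12) applies.

*Its entropy.* Conditioning reduces entropy, so $H(\nu)\ge H(\tilde X_R\mid X)$. By Lemma 2(a) and Gibbs' inequality,
$$\begin{aligned}H(\nu)&\ge\sum_a\hat{\mathbb E}H(q^a)\ \ge\ \sum_a\hat\ell(q^a)-\xi\\&\ge\sum_a\hat H(X_{B_a}\mid X_{A_a},X_{W(q^a)})-\xi\\&\ge\sum_a\hat H(X_{K_a}\mid X_{W(q^a)})-|A|\log k-\xi .\end{aligned}$$

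Expand each entropy in the last line by the chain rule in the order $\prec$. The terms of variables in $Z$ are nonnegative. The term of $i\notin Z$ conditions on one of the candidate parent sets of $i$, so it is at least $\hat H(X_i\mid X_{\Pi_i})$. Combining this with (12) proves the claim.

### F.4 Completing the proof

All parents of a variable precede it, so $Q$ is a Bayesian network of in-degree at most $D$.

For $i\notin Z$, smoothing increases the empirical loss by at most $-\log(1-\xi)\le2\xi$. Passing from $\hat P$ to $P$ adds at most $\xi$, because the loss lies in $[0,\log(k/\xi)]$. The variables of $Z$ contribute $|Z|\log k\le\xi N$. Thus
$$\mathbb E_P[-\log Q]\le\sum_{i\notin Z}\hat H(X_i\mid X_{\Pi_i})+4\xi N .$$

Now sum (14) over the regions with $A=\partial R$, and use (11) and (13). This gives
$$\mathbb E_P[-\log Q]\le\mathbb E_P[-\log Q^*]+(4\log k+8)\xi N=\mathbb E_P[-\log Q^*]+\epsilon N .$$
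Subtracting $H(X)$ proves the theorem. ∎

## G Proof of Theorem 5

Choose $n/2$ of the strings at random. Append a fresh $\sigma$-correlated copy of each, and shuffle all $N$ strings. With probability $(n-2)/(4(n-1))\ge1/6$, neither planted string was chosen. Condition on this event.

The data are then $S$ samples from a tree model $P$ made of $n/2+1$ independent correlated pairs and some isolated variables. Given the shuffled data and this set of pairs, the original planted pair is uniformly distributed among the pairs.

For any Bayesian network $Q$,
$$D_{KL}(P\|Q)\ge\sum_iH(X_i\mid X_{\Pi_i})-H(X)=I_\sigma\cdot|\{\text{correlated pairs not adjacent in }Q\}| .$$
When the learner succeeds, it therefore misses at most $N/6=n/4$ pairs, which is fewer than half. Output the edges of its graph that join two original strings. They include the planted pair with probability at least $\frac16\cdot\frac23\cdot\frac12=\frac1{18}$. ∎
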